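\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RMSE}{\operatorname{RMSE}}

\begin{document}

\title{A short proof of the generalized Post-Widder formula and of its
statistical error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short elementary proofs for the Post-Widder inversion formula on a
complex curve, due to Belomestny, Mai and Schoenmakers. The modulus of the
inversion kernel is an exact multiple of a gamma density, so convergence and
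all the rates follow from one inequality. The same identity gives the exact
condition for convergence and shows that two of the original assertions need
an additional hypothesis. For the associated estimator in variance-mean mixture
models we obtain the variance bound, now with an explicit constant, from the
fact that the coefficients of a probability generating function are at most
one. The bounds for the root mean square error then take a few lines.
\\[0.2cm]\emph{Keywords:} Laplace transform, Post-Widder formula, gamma
density, generating functions, variance-mean mixtures.
\end{abstract}

\section{Introduction}

Consider a probability density $p$ on $[0,\infty)$ and its Laplace transform
\[
\mathcal{L}(z):=\int_0^\infty e^{-zs}p(s)\,ds,\qquad \Re z>0.
\]
The formula of Post and Widder \cite{widder} recovers $p(x)$, as $N\to\infty$,
from the $N$th derivative of $\mathcal L$ at the real point $N/x$. Belomestny,
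Mai and Schoenmakers \cite{BMS} replaced this point by the point with real part
$N/x$ on a curve in $\mathbb C$. They stated a convergence result with rates
(Corollary 2.4 and Propositions 2.5--2.7; we refer to the arXiv version
throughout). They then used the formula to estimate the mixing density of a
normal variance-mean mixture, and bounded the variance and the root mean square
error (RMSE) of the estimator (Theorems 3.1 and 3.2). For different estimators
in this model see \cite{BS} and \cite{BP}. We know of no proof of the results
of \cite{BMS} other than the original one.

In \cite{BMS} the logarithm of a complex kernel is expanded by Stirling's
formula. This leads to tail estimates and to a lemma on absolute moments, after
which each rate has its own proof. Here we compute the modulus of the kernel
exactly, and treat all cases with one inequality. The variance bound in
\cite{BMS} rests on Fa\`a di Bruno's formula, a comparison of partial Bell
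polynomials, and the closed form of these polynomials at the factorials. We
replace all three by one linear substitution, after which the coefficients to
be bounded are probabilities.

The tools are classical. Deducing the real Post-Widder formula from the mean
and variance of a gamma law is the approach of Feller
\cite[Chapter VII]{feller2}, and our tail estimate is the usual one from
Laplace's method. The substitution produces Carlitz's generating function for
the Bessel polynomials \cite{carlitz}, whose exponent contains the generating
function of a first passage time of the simple random walk
\cite[Chapter XI]{feller1}. From \cite{BMS} we keep the kernel representation,
its mass and first moment, and the subtraction of a tangent line. All of this
is proved below as far as it is needed.

Two assertions of \cite{BMS} are false as printed: convergence for all
continuous densities on every curve $y+\ii c(y)$ with $c(y)=o(y)$
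(Corollary 2.4), and the last line of Proposition 2.7. We disprove both and
prove each under a necessary and sufficient condition. The statistical
application is not affected. All other assertions of the results listed above,
including both theorems, are proved under the original hypotheses or weaker
ones. In particular $p$ may be unbounded, a case that the statements of
\cite{BMS} allow but its proofs do not cover.

Section \ref{sec:pw} states the results on the inversion formula and Section
\ref{sec:stat} those on the estimator. The proofs occupy Sections
\ref{sec:proofs} to \ref{sec:rates}.

\section{Post-Widder inversion on a curve}\label{sec:pw}

\subsection{The formula and its kernel}

Let $c$ be a real function on $(0,\infty)$, and let $\ell$ be the curve traced
by $g(y):=y+\ii c(y)$. No regularity of $c$ is needed. We fix $x>0$, and
constants in the $O$-notation may depend on $x$, $p$ and $c$.

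\begin{defi}[\cite{BMS}]
The generalized Post-Widder approximation of order $N\ge1$ is
\begin{equation}\label{pN}
p_N(x):=\frac{(-1)^N}{N!}\,z_N^{N+1}\,\mathcal L^{(N)}(z_N),
\qquad z_N:=g(N/x).
\end{equation}
\end{defi}

Put
\[
\epsilon_N:=\frac{c(N/x)}{N/x},\qquad
\lambda_N:=xz_N=N(1+\ii\epsilon_N),
\]
and, for $t\ge0$,
\[
K_N(t):=\frac{\lambda_N^{N+1}}{N!}\,t^Ne^{-\lambda_Nt},\qquad
G_N(t):=\frac{N^{N+1}}{N!}\,t^Ne^{-Nt}.
\]
The gamma density $G_N$ is the kernel of the classical formula. Integrals
without limits extend over $(0,\infty)$.

\begin{prop}\label{kernel}
We have $p_N(x)=\int p(tx)K_N(t)\,dt$ and
\begin{equation}\label{modulus}
|K_N|=M_NG_N,\qquad M_N:=(1+\epsilon_N^2)^{(N+1)/2}.
\end{equation}
Furthermore, $\int K_N\,dt=\int G_N\,dt=1$ and
\begin{equation}\label{moments}
\int(t-1)K_N\,dt=-\ii\epsilon_N+\frac{N^{-1}-\epsilon_N^2}{1+\ii\epsilon_N},
\qquad
\int(t-1)^2G_N\,dt\le\frac3N.
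\end{equation}
\end{prop}

\subsection{Convergence analysis}

Since $N\epsilon_N^2\le M_N^2\le e^{2N\epsilon_N^2}$, the factors $M_N$ are
bounded if and only if
\begin{equation}\label{cond}
\epsilon_N=O(N^{-1/2}).
\end{equation}
The rates in \cite{BMS} are stated under the assumption
\[
\gamma:=\limsup_{y\to\infty}\frac{c^2(y)}{y}<\infty,
\]
which implies \eqref{cond} because $\limsup_N N\epsilon_N^2\le x\gamma$.

\begin{thm}\label{main}
Let $p$ be a probability density on $[0,\infty)$ and assume \eqref{cond}. Then
the following holds as $N\to\infty$.
\begin{itemize}
\item[(i)] If $p$ is continuous at $x$, then $p_N(x)\to p(x)$.
\item[(ii)] If $p$ is Lipschitz near $x$, then $p_N(x)=p(x)+O(N^{-1/2})$.
\item[(iii)] If $p$ is differentiable at $x$, then
\[
p_N(x)=p(x)-\ii xp'(x)\epsilon_N+o(N^{-1/2}).
\]
\item[(iv)] If $p'$ exists and is Lipschitz near $x$, then
\[
p_N(x)=p(x)-\ii xp'(x)\epsilon_N+O(N^{-1}).
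\]
\end{itemize}
\end{thm}

The term $\ii xp'(x)\epsilon_N=\ii x^2p'(x)c(N/x)/N$ is purely imaginary. It is
$O(N^{-1/2})$ for $\gamma<\infty$ and $o(N^{-1/2})$ for $\gamma=0$. So we can
read off the remaining rates.

\begin{cor}\label{cor}
Let $\gamma<\infty$. In cases (iii) and (iv) the error $p_N(x)-p(x)$ is
$O(N^{-1/2})$, and it is $o(N^{-1/2})$ if $\gamma=0$. Its real part is
$o(N^{-1/2})$ in case (iii) and $O(N^{-1})$ in case (iv). In case (iv) the
error itself is $O(N^{-1})$ if and only if $p'(x)=0$ or the sequence $c(N/x)$
is bounded.
\end{cor}

Condition \eqref{cond} cannot be weakened.

\begin{prop}\label{sharp}
If \eqref{cond} fails, then there is a continuous density $p$ on $[0,\infty)$
with compact support such that $\sup_N|p_N(x)|=\infty$.
\end{prop}

\begin{rem}
The function $c(y)=(1+y)^{3/4}$ is smooth and $o(y)$, but violates
\eqref{cond} at every $x>0$. By Proposition \ref{sharp} it is a counterexample
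to \cite[Corollary 2.4]{BMS}. (That corollary also admits $x=0$, where
\eqref{pN} is undefined.) The last line of \cite[Proposition 2.7]{BMS} claims
the error $O(N^{-1})$ in case (iv) whenever $\gamma=0$. For
$c(y)=(1+y)^{1/4}$ and $p(s)=e^{-s}$ we have $\gamma=0$, while by (iv) the
error has exact order $N^{-3/4}$.
\end{rem}

\section{Application to variance-mean mixtures}\label{sec:stat}

\subsection{The model}

Let $X_1,\dots,X_n$ be independent copies of $X=\mu\tau+\sigma\sqrt\tau\,Z$.
Here $\tau$ has the unknown density $p$, the variable $Z$ is standard normal
and independent of $\tau$, and $\mu\in\mathbb R$ and $\sigma>0$ are known.
Dividing $X$ and $\mu$ by $\sigma$, we take $\sigma=1$, as in \cite{BMS}.
Conditioning on $\tau$ gives
\begin{equation}\label{fourier}
\mathbb E\bigl[e^{\ii uX}\bigr]=\mathcal L(\psi(u)),\qquad
\psi(u):=u^2/2-\ii\mu u,\qquad u>0.
\end{equation}
The points $\psi(u)$ form the curve $\ell$ with $c(y)=-\mu\sqrt{2y}$. Thus
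$\gamma=2\mu^2$, and Theorem \ref{main} applies. If $\gamma=0$, then
$c\equiv0$, so the last condition of Corollary \ref{cor} holds as well.

\subsection{The estimator}

Since $2\psi(u)-\mu^2=(u-\ii\mu)^2$, the function
$\xi(z):=\ii\mu+\sqrt{2z-\mu^2}$, with the principal square root, is
holomorphic near $\ell$ and satisfies $\xi(\psi(u))=u$ for $u>0$. Replacing
$\mathcal L(z)$ in \eqref{pN} by $n^{-1}\sum_je^{\ii X_j\xi(z)}$ leads to
\begin{equation}\label{est}
p_{n,N}(x):=\frac1n\sum_{j=1}^nh_N(X_j),\qquad
h_N(v):=\frac{(-1)^N}{N!}\,z_N^{N+1}\,
\frac{\partial^N}{\partial z^N}e^{\ii v\xi(z)}\Big|_{z=z_N}.
\end{equation}
This is the estimator of \cite[(15)]{BMS}, where the derivative is written out
by Fa\`a di Bruno's formula.

\subsection{Convergence of the estimator}

Write $\beta_{2k}:=\mathbb E[X^{2k}]$. The first theorem is
\cite[Theorem 3.1]{BMS} with explicit constants.

\begin{thm}\label{thm:var}
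Let $n,N\ge1$ and $\beta_{2N}<\infty$. Then $\mathbb E[p_{n,N}(x)]=p_N(x)$ and
\begin{equation}\label{var}
\Var[p_{n,N}(x)]\le\frac{C^N}{n}\sum_{k=1}^NN^{-k}\beta_{2k},
\end{equation}
where one may take $C=4e^{4\kappa}$ with $\kappa:=(2/x+\mu^2)^{1/2}$.
\end{thm}

The second is \cite[Theorem 3.2]{BMS}, with the same choices of $N$, rounded
down to integers. We write
$\RMSE(p_{n,N}):=(\mathbb E|p_{n,N}(x)-p(x)|^2)^{1/2}$.

\begin{thm}\label{rates}
Let $C>1$ be any constant for which \eqref{var} holds up to a factor
independent of $n$ and $N$. Assume that $p_N(x)-p(x)=O(N^{-\rho})$ with
$\rho>0$, and that $\beta_{2k}\le A^kk^{bk}$ for all $k\ge2$, with $A>1$ and
$b\ge1$. Then the following holds as $n\to\infty$.
\begin{itemize}
\item[(i)] If $b=1$, then $\RMSE(p_{n,N})=O\bigl((\ln n)^{-\rho}\bigr)$ for
\[
N=\left\lfloor\frac{\ln n-2\rho\ln\ln n}{\ln(AC)}\right\rfloor.
\]
\item[(ii)] If $b>1$, then
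$\RMSE(p_{n,N})=O\bigl((\ln\ln n/\ln n)^{\rho}\bigr)$ for
\[
N=\left\lfloor\frac{m}{\ln m}-\frac{2\rho}{b-1}\right\rfloor,
\qquad m:=\frac{2\rho+\ln n}{b-1}.
\]
\end{itemize}
\end{thm}

\begin{rem}\label{rem:real}
The normalization $A>1$, which is also made in the proof in \cite{BMS}, costs
nothing. A given $A>0$ can be enlarged; alternatively one can enlarge $C$,
since only the product $AC$ enters the choice of $N$. Taking real parts does
not increase the variance. Hence the theorem and its proof apply to
$\Re p_{n,N}$, with the bias assumption imposed on $\Re p_N$ only. By Corollary
\ref{cor}, that assumption holds with $\rho=1$ if $p'$ is Lipschitz near $x$.
\end{rem}

\section{Proofs}\label{sec:proofs}

This section proves the statements of Section \ref{sec:pw}.

\subsection{Proof of Proposition \ref{kernel}}

Insert $\mathcal L^{(N)}(z)=\int(-s)^Ne^{-zs}p(s)\,ds$ into \eqref{pN} and put
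$s=tx$. This gives the representation of $p_N(x)$. Identity \eqref{modulus}
holds because $\Re\lambda_N=N$ and $|\lambda_N|=N(1+\epsilon_N^2)^{1/2}$.

For $\Re\lambda>0$ we have $\int t^je^{-\lambda t}dt=j!/\lambda^{j+1}$. So both
kernels have integral one, and
\[
\int tK_N\,dt=\frac{1+N^{-1}}{1+\ii\epsilon_N},\qquad
\int(t-1)^2G_N\,dt=\frac{N+2}{N^2},
\]
which gives \eqref{moments}.\qed

\subsection{Proof of Theorem \ref{main}}

For $\alpha\in\mathbb R$ let $R(t):=p(tx)-p(x)-\alpha(t-1)$. Proposition
\ref{kernel} and \eqref{cond} give
\begin{equation}\label{split}
p_N(x)=p(x)-\ii\alpha\epsilon_N+O(N^{-1})+\int RK_N\,dt,
\end{equation}
and $|K_N|\le MG_N$ with $M:=\sup_NM_N<\infty$.

Suppose that $|R(t)|\le B|t-1|^r$ for $|t-1|\le\delta$, where $0<\delta<1$ and
$r\in\{0,1,2\}$. The function $\phi(t):=te^{1-t}$ increases strictly up to
$\phi(1)=1$ and then decreases strictly, so $\phi(t)\le\theta$ for
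$|t-1|>\delta$ and some $\theta<1$. Also $G_N\le N\phi^N$, because
$N^N/N!\le e^N$. Use this bound for $|t-1|>\delta$, and Jensen's inequality
with \eqref{moments} for $|t-1|\le\delta$:
\[
\int|R|\,G_N\,dt\le B\Bigl(\frac3N\Bigr)^{r/2}
+N\theta^{N-1}\int|R|\,\phi\,dt.
\]
The last integral is finite, since $p$ is integrable and $\phi$ is bounded and
decays exponentially. Therefore
\begin{equation}\label{key}
\limsup_{N\to\infty}\,N^{r/2}\Bigl|\int RK_N\,dt\Bigr|\le3MB.
\end{equation}
For small enough $\delta$, the four hypotheses allow the following choices.
\[
\begin{array}{c|c|c|l}
\text{case}&\alpha&r&B\\\hline
\text{(i)}&0&0&\text{any positive number}\\
\text{(ii)}&0&1&\text{some finite number}\\
\text{(iii)}&xp'(x)&1&\text{any positive number}\\
\text{(iv)}&xp'(x)&2&\text{some finite number}
\end{array}
\]
By \eqref{key}, the integral in \eqref{split} is $o(1)$, $O(N^{-1/2})$,
$o(N^{-1/2})$ and $O(N^{-1})$, respectively.\qed

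\subsection{Proof of Proposition \ref{sharp}}

We use the standard argument for the divergence of Fourier series
\cite[Chapter 5]{rudin}. Consider the Banach space of continuous functions
$F:[0,2]\to\mathbb C$ with $F(2)=0$, under the supremum norm. By
\eqref{modulus}, \eqref{moments} and Chebyshev's inequality, the functional
$F\mapsto\int_0^2FK_N\,dt$ has norm
\[
\int_0^2|K_N|\,dt\ge M_N(1-3/N).
\]
If \eqref{cond} fails, these norms are unbounded. The uniform boundedness
principle then gives an $F$ for which $\int_0^2FK_N\,dt$ is unbounded. One of
the four nonnegative functions $(\Re F)^\pm$, $(\Im F)^\pm$ has the same
property. Call it $F_0$, extend it by zero, and take the density $p(s)$
proportional to $F_0(s/x)$.\qed

\section{Proof of Theorem \ref{thm:var}}

\emph{The mean.} Differentiation in $z=\psi(u)$ along $\ell$ is the operator
$D:=\psi'(u)^{-1}\,d/du$. Its power $D^N$ is a linear differential operator of
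order $N$ with smooth nonrandom coefficients. As $\mathbb E|X|^N<\infty$, we may
differentiate \eqref{fourier} under the expectation:
$\mathbb E[D^Ne^{\ii uX}]=\mathcal L^{(N)}(\psi(u))$. At $u=\sqrt{2N/x}$, where
$\psi(u)=z_N$, this says that $\mathbb E[h_N(X)]=p_N(x)$.

\medskip\noindent
\emph{The variance.} The function $f(w):=1-\sqrt{1-w}$ has nonnegative Taylor
coefficients, with $f(0)=0$ and $f(1)=1$. Hence the coefficient $f_{N,k}$ of
$w^N$ in $f(w)^k$ lies in $[0,1]$, and it vanishes unless $1\le k\le N$.

Keep $u=\sqrt{2N/x}$ and put $a:=u-\ii\mu$, so that $a^2=2z_N-\mu^2$. For small
$w$, the substitution $z=z_N-a^2w/2$ gives
\[
\xi(z)=\ii\mu+a\sqrt{1-w}=u-af(w),\qquad
e^{\ii v\xi(z)}=e^{\ii uv}\sum_{k\ge0}\frac{(-\ii av)^k}{k!}f(w)^k.
\]
Taking the coefficient of $w^N$, we get from \eqref{est}
\[
h_N(v)=z_N\Bigl(\frac{2z_N}{a^2}\Bigr)^Ne^{\ii uv}
\sum_{k=1}^N\frac{(-\ii av)^k}{k!}\,f_{N,k}.
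\]
Now $|\mu|\le|a|\le\kappa\sqrt N$, and so
$|z_N|=|a^2+\mu^2|/2\le|a|^2\le e^{|a|}\le e^{\kappa N}$. For real $v$ it
follows that
\[
|h_N(v)|\le e^{\kappa N}2^N\sum_{k=1}^N\frac{(\kappa N)^k}{k!}
\Bigl(\frac{|v|}{\sqrt N}\Bigr)^k
\le(2e^{2\kappa})^N\max_{1\le k\le N}\Bigl(\frac{|v|}{\sqrt N}\Bigr)^k.
\]
Square this, bound the maximum by the sum, and use
$\Var[p_{n,N}(x)]\le n^{-1}\mathbb E|h_N(X)|^2$.\qed

\section{Proof of Theorem \ref{rates}}\label{sec:rates}

The chosen $N$ is of exact order $\ln n$ in (i) and $\ln n/\ln\ln n$ in (ii).
The squared bias is $O(N^{-2\rho})$, so it suffices to prove the same bound for
the variance. Since $\beta_2\le\beta_4^{1/2}\le2^bA$, we have
$\beta_{2k}\le2^bA^kN^{bk}$ for $1\le k\le N$. Summing a geometric series with
ratio $AN^{b-1}\ge A>1$ in \eqref{var} gives
\[
\Var[p_{n,N}(x)]=O(V/n),\qquad V:=(AC)^NN^{(b-1)N}.
\]

(i): Here $V=(AC)^N\le n(\ln n)^{-2\rho}$, as required.

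(ii): Put $H:=(ACe^{2\rho})^{1/(b-1)}$. Since $N\le m/\ln m$, we have $HN\le m$
for large $n$. With $N^{2\rho}\le e^{2\rho N}$ this yields
\[
N^{2\rho}V\le(HN)^{(b-1)N}\le m^{(b-1)m/\ln m}=e^{(b-1)m}=e^{2\rho}n,
\]
so again $V/n=O(N^{-2\rho})$.\qed

\end{document}
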